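# Strongly η-Monotone Systems of Variational Inclusions with Non-Lipschitz Terms: Admissible Moduli and an Ishikawa Type Perturbed Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the system $0\in F(a,b)+M(f(a))$, $0\in G(a,b)+N(g(b))$ in a Hilbert space, where $M,N$ are $(H_i,\eta)$-monotone and $(F,G)$ is strongly $\eta$-monotone with respect to $(f,g)$. The usual Lipschitz and monotonicity assumptions on $\eta,H_i,f,g$ are kept, but $F,G$ need not be Lipschitz. Suppose that $F,G$ are uniformly Hölder continuous at small distances, of order greater than $(\chi-1)/(\chi+1)$, where $\chi\ge1$ is a condition number of the kernels $H_i$. Then the system has a unique solution, and a nested Ishikawa type algorithm with consistent perturbations converges to it. In the separable infinite-dimensional space we construct, for each $\kappa\in(0,1)$, a system of Hölder order $\kappa$ with $\chi=12/(1-\kappa)$ and no solution. In that space, therefore, a modulus of continuity $\varphi$ guarantees solvability for all $\chi$ if and only if $\liminf_{r\to0}\varphi(r)/r^\kappa=0$ for every $\kappa\in(0,1)$.

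**AMS Subject Classification:** 47J22, 47J25, 47H05, 49J40

**Key Words:** system of variational inclusions, $(H,\eta)$-monotone operator, modulus of continuity, Minty–Browder theorem, perturbed iterative algorithm

## 1. Introduction

In 2011, Shen and Pang [1] proved unique solvability of a system of variational inclusions with $(H,\eta)$-monotone operators, together with convergence of an Ishikawa type perturbed algorithm. Their work builds on Huang [2] and on Fang, Huang and Thompson [3]. It requires Lipschitz terms $F,G$ and inequalities between the constants that make a resolvent map contractive. The later extensions known to us, such as [4], also work with Lipschitz data.

Two other approaches are relevant. If $\eta(u,v)=u-v$, the Minty–Browder theory [5] needs only continuity, and the case $\eta(u,v)=\psi(u)-\psi(v)$ is that of monotone pairs [6]. For general $\eta$ and Lipschitz data, solvability can be obtained by the classical method of continuity, of which [7] gives a recent form. Neither approach covers general $\eta$ with non-Lipschitz data.

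This paper determines which moduli of continuity can replace the Lipschitz condition when $(F,G)$ is strongly $\eta$-monotone. Theorem 3.1 gives existence and uniqueness under a Hölder type condition and contains Theorem 3.1 of [1]. Theorem 3.2 shows that the Minty–Browder theorem fails for $\eta$-monotone operators in every Hölder class of order below one. Together they give the characterization in Corollary 3.1. Theorem 4.1 proves convergence under the hypotheses of Theorem 3.1. It uses a modified algorithm, because the scheme of [1] with fixed kernels can diverge in this class.

## 2. Preliminaries

In this section $X\ne\{0\}$ is a real Hilbert space. Multi-valued operators may have empty values.

**Definition 2.1** (see [3]). A map $\eta:X\times X\to X$ is *Lipschitz continuous with constant $\sigma$* if $\|\eta(u,v)\|\le\sigma\|u-v\|$. An operator $B$ is *strongly $\eta$-monotone with constant $c>0$* if
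$$\langle y-z,\eta(u,v)\rangle\ge c\|u-v\|^2\qquad(y\in Bu,\ z\in Bv),$$
and *$\eta$-monotone* if this holds with $c=0$. An $\eta$-monotone operator $M$ is *$(H,\eta)$-monotone* if $H+\lambda M$ is onto for every $\lambda>0$.

**Definition 2.2.** A function $\omega:(0,\infty)\to(0,\infty)$ is a *modulus* of $A:X\to X$ if $\|Au-Av\|\le\omega(r)$ whenever $\|u-v\|\le r$.

For the rest of this section we assume the following.

- $\eta$ is Lipschitz continuous with constant $\sigma$.
- $H:X\to X$ is $\tau$-Lipschitz and strongly $\eta$-monotone with constant $\gamma$, and $M$ is $(H,\eta)$-monotone.
- $A:X\to X$ is strongly $\eta$-monotone with constant $\mu$ and has a modulus $\omega$.

Let $Y_s$ denote the range of $A+M+sH$ for $s\ge0$. Put
$$\chi=\frac{\sigma\tau}{\gamma}\ge1,\qquad \nu=\frac{\chi-1}2,\qquad \kappa_*=\frac{\nu}{1+\nu}=\frac{\chi-1}{\chi+1},$$
and, for $r>0$,
$$s_0=\frac{4\sigma\omega(r)}{\gamma r},\qquad s_*=\frac{\mu}{2\sigma\tau},\qquad \Xi(r)=\frac{s_0}{s_*}=\frac{8\chi\sigma\omega(r)}{\mu r}.$$
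Strong $\eta$-monotonicity gives $\omega(r)\ge\mu r/\sigma$, so $\Xi(r)\ge8$. Also
$$\omega(r)\,\Xi(r)^\nu=(8\chi\sigma/\mu)^\nu\big(\omega(r)/r^{\kappa_*}\big)^{1+\nu}.\tag{1}$$

**Lemma 2.1** (cf. [3]). *If $B$ is strongly $\eta$-monotone with constant $c$, then $\|u-v\|\le(\sigma/c)\|y-z\|$ for $y\in Bu$, $z\in Bv$. In particular, for $s>0$ the resolvent $(sH+M)^{-1}$ is defined on $X$ and is $\sigma/(\gamma s)$-Lipschitz.*

*Proof.* Apply the Cauchy–Schwarz inequality in Definition 2.1. □

**Lemma 2.2.** *Fix $r>0$ and put $u(v)=(s_0H+M)^{-1}v$ and $W_0(v)=v+Au(v)$. Then $W_0(v)\in Y_{s_0}$, and*
$$\|W_0(v-d)-W_0(v)+d\|\le\omega(r)+\tfrac14\|d\|\qquad(v,d\in X).$$

*Proof.* The first assertion is immediate. Subdividing a segment gives $\|Au-Au'\|\le(1+\|u-u'\|/r)\,\omega(r)$. By Lemma 2.1, $\|u(v-d)-u(v)\|\le r\|d\|/(4\omega(r))$. Combine the two estimates. □

The next lemma controls the growth of gaps in $Y_s$ as $s$ decreases. It uses Kirszbraun's theorem [8]: a Lipschitz map from a subset of $X$ into $X$ extends to $X$ with the same constant.

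**Lemma 2.3.** *Let $s>0$, and suppose that one of the following holds:*

(a) *$s'=(1-\varepsilon)s$ and $L=1+\nu\varepsilon+4\chi^2\varepsilon^2$, where $0<\varepsilon\le1/(8\chi)$;*

(b) *$s\le s_*$, $s'=0$ and $L=3/2$.*

*Then there is a bijection $\Psi:X\to X$ with $\Psi(z+sHu)=z+s'Hu$ whenever $z\in Au+Mu$, such that for all $x,x'\in X$*
$$\|x-x'\|\le2\|\Psi x-\Psi x'\|,\qquad \|\Psi x-\Psi x'\|^2\le L\langle\Psi x-\Psi x',x-x'\rangle.\tag{2}$$
*In particular, $\Psi$ is $L$-Lipschitz and $\Psi(Y_s)=Y_{s'}$.*

*Proof.* Take $z\in(A+M)u$ and $z'\in(A+M)u'$. Put $q=z-z'$, $p=s(Hu-Hu')$ and $y=p+q$. By Lemma 2.1,
$$\|p\|\le\frac{s\sigma\tau}{\mu+s\gamma}\|y\|\le\chi\|y\|.\tag{3}$$
Thus the stated formula defines $\Psi$ unambiguously on $Y_s$.

If $u\ne u'$, let $n$ be the unit vector in the direction of $\eta(u,u')$. Then $\langle q,n\rangle\ge0$ and $\langle p,n\rangle\ge\|p\|/\chi$. Splitting $p$ and $q$ along $n$ and $n^\perp$ gives
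$$\langle p,q\rangle\ge-\sqrt{1-\chi^{-2}}\,\|p\|\|q\|.$$
This also holds if $u=u'$. Since $\chi^2-1=4\nu(1+\nu)$, we obtain
$$\langle p,y\rangle+\nu\|y\|^2=(1+\nu)\|p\|^2+\nu\|q\|^2+\chi\langle p,q\rangle\ge0.\tag{4}$$

Let $\bar y$ be the increment of $\Psi$ corresponding to $y$. We claim that
$$\big\|\bar y-(\tfrac L2+\tfrac14)y\big\|\le(\tfrac L2-\tfrac14)\|y\|,\tag{5}$$
or equivalently $\langle\bar y-\frac12y,\,Ly-\bar y\rangle\ge0$. In case (b), $\bar y=y-p$ and (3) gives $\|p\|\le\frac12\|y\|$, as required. In case (a), $\bar y=y-\varepsilon p$. With $\nu_1=\nu+4\chi^2\varepsilon\le\chi$, (3) and (4) give
$$\varepsilon^{-1}\langle\bar y-\tfrac12y,Ly-\bar y\rangle=\langle\tfrac12y-\varepsilon p,\ \nu_1y+p\rangle\ge\big(\tfrac12(\nu_1-\nu)-\varepsilon\nu_1\chi-\varepsilon\chi^2\big)\|y\|^2\ge0.$$

Extend $\Psi-(\frac L2+\frac14)I$ by Kirszbraun's theorem. Then (5) holds for all increments of the extended map $\Psi$, which is bijective by the contraction principle. Finally, (5) implies $\|\bar y\|\ge\frac12\|y\|$ and $\|\bar y-\frac L2y\|\le\frac L2\|y\|$. These are the inequalities (2). □

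## 3. A System of Variational Inclusions with Non-Lipschitz Terms

Let $\mathcal H\neq\{0\}$ be a real Hilbert space, and let $F,G,\eta:\mathcal H\times\mathcal H\to\mathcal H$ and $H_1,H_2,f,g:\mathcal H\to\mathcal H$. We seek $(a,b)$ with
$$0\in F(a,b)+M(f(a)),\qquad 0\in G(a,b)+N(g(b)).\tag{6}$$
The first assumption is taken from [1].

**(A1)** $\eta$ is Lipschitz continuous with constant $\sigma$. Each $H_i$ is $\tau_i$-Lipschitz and strongly $\eta$-monotone with constant $\gamma_i$. The operators $M$ and $N$ are $(H_1,\eta)$- and $(H_2,\eta)$-monotone. The maps $f,g$ are Lipschitz with constants $\xi_1,\xi_2$ and strongly monotone with constants $\zeta_1,\zeta_2$.

**(A2)** There are $w_1,w_2\in(0,1]$ and $\mu>0$ such that, for all $x=(a,b)$ and $x'=(a',b')$,
$$\begin{aligned}&w_1\langle F(x)-F(x'),\eta(f(a),f(a'))\rangle+w_2\langle G(x)-G(x'),\eta(g(b),g(b'))\rangle\\&\qquad\ge\mu\big(\|f(a)-f(a')\|^2+\|g(b)-g(b')\|^2\big).\end{aligned}$$

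On the Hilbert space $X=\mathcal H\times\mathcal H$, define componentwise
$$\Phi=f\times g,\qquad \hat H=H_1\times H_2,\qquad \hat M=M\times N,\qquad \hat\eta=(w_1\eta)\times(w_2\eta).$$
Put $\zeta=\min\zeta_i$ and $\xi=\max\xi_i$. For each $u$, the map $x\mapsto x-\zeta\xi^{-2}(\Phi x-u)$ is a contraction. Hence $\Phi$ is bijective, and its inverse is $1/\zeta$-Lipschitz and can be computed by iteration.

Set $A=(F,G)\circ\Phi^{-1}$, $\gamma=\min w_i\gamma_i$, $\tau=\max\tau_i$ and $\chi=\sigma\tau/\gamma$. Our continuity assumption is the following.

**(A3)** $A$ has a modulus $\omega$ with $\liminf_{r\to0}\omega(r)/r^{\kappa_*}=0$, where $\kappa_*=(\chi-1)/(\chi+1)$.

Since $\Phi$ is bi-Lipschitz, it is equivalent to impose (A3) on $(F,G)$. The condition holds if $F,G$ have a modulus that is $O(r^\kappa)$ as $r\to0$ for some $\kappa>\kappa_*$. It always implies uniform continuity, and for $\chi=1$ it requires nothing more.

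Section 2 now applies to $\hat\eta,\hat H,\hat M,A$. A point $x$ solves (6) exactly when $0\in(A+\hat M)\Phi x$.

**Theorem 3.1.** *Under (A1)–(A3), problem (6) has exactly one solution.*

*Proof.* Let $\varrho(s)=\sup_{z\in X}\operatorname{dist}(z,Y_s)$ and fix $r>0$. Given $z$, iterate $v_{k+1}=v_k-d_k$, where $d_k=W_0(v_k)-z$. Lemma 2.2 gives $\|d_{k+1}\|\le\omega(r)+\frac14\|d_k\|$. Hence
$$\varrho(s_0)\le\tfrac43\omega(r).$$

In both cases of Lemma 2.3 we have $\varrho(s')\le L\varrho(s)$, because $\Psi$ is onto and $L$-Lipschitz. Apply case (a) $k$ times, with $(1-\varepsilon)^k=1/\Xi(r)$, and let $k\to\infty$. Since $k\varepsilon\to\log\Xi(r)$, this gives $\varrho(s_*)\le\Xi(r)^\nu\varrho(s_0)$. Case (b) then yields
$$\varrho(0)\le2\,\omega(r)\,\Xi(r)^\nu.$$
As $r$ is arbitrary, (1) and (A3) show that $\varrho(0)=0$.

Choose $z_k\in(A+\hat M)u_k$ with $z_k\to0$. By Lemma 2.1, $(u_k)$ is a Cauchy sequence, with limit $u^*$ say. Passing to the limit in
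$$u_k=(\hat H+\hat M)^{-1}(z_k+\hat Hu_k-Au_k)$$
gives $0\in(A+\hat M)u^*$. Lemma 2.1 also gives uniqueness. □

**Remark 3.1.** The hypotheses of [1, Theorem 3.1] imply (A1)–(A3). There $F,G$ are Lipschitz, so only (A2) needs proof. Write $\Delta$ for increments. The estimates (5) and (6) of [1], and their analogues for $G$, have the form
$$\|\Delta(H_1f)-\rho\Delta F\|\le k_1\|\Delta a\|+\rho\theta_1\|\Delta b\|,\qquad \|\Delta(H_2g)-\lambda\Delta G\|\le k_2\|\Delta b\|+\lambda\theta_2\|\Delta a\|.$$
Put $P_i=\zeta_i-\sigma k_i/\gamma_i$, $Q_1=\sigma\rho\theta_1/\gamma_1$ and $Q_2=\sigma\lambda\theta_2/\gamma_2$. Condition (3) of [1] reads
$$l_i+\sigma k_i/\gamma_i+Q_{3-i}<1,\qquad l_i=(1-2\zeta_i+\xi_i^2)^{1/2}.$$
It is printed there with $\zeta_i^2$ in place of $\zeta_i$. In either reading $l_i\ge1-\zeta_i$, because $\xi_i\ge\zeta_i$. Hence $P_1>Q_2>0$ and $P_2>Q_1>0$.

Let $U=\|\Delta f\|/\zeta_1\ge\|\Delta a\|$ and $V=\|\Delta g\|/\zeta_2\ge\|\Delta b\|$. Then
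$$\begin{aligned}\rho\langle\Delta F,\eta(f(a),f(a'))\rangle&\ge\gamma_1\zeta_1(P_1U^2-Q_1UV),\\ \lambda\langle\Delta G,\eta(g(b),g(b'))\rangle&\ge\gamma_2\zeta_2(P_2V^2-Q_2UV).\end{aligned}$$
Divide the $i$-th inequality by $\gamma_i\zeta_iQ_i$ and add. The right side becomes $(P_1/Q_1)U^2-2UV+(P_2/Q_2)V^2$, which is positive definite. Rescaling the weights gives (A2).

We next show that (A3) cannot be replaced by Hölder continuity of any fixed order below one. The construction starts from Schoenberg's embedding of the metric $\|x-y\|^\kappa$ into Hilbert space [9]. We arrange it along a time axis, in the manner of the Itô representation of exponential vectors. This keeps the increments of the map uniformly transversal to those of its argument. For a different failure of surjectivity of continuous expanding maps, see Ives and Preiss [10].

**Theorem 3.2.** *Let $\mathcal H$ be separable and infinite-dimensional, let $0<\kappa<1$, and put $\chi=12/(1-\kappa)$. There are $C:\mathcal H\to\mathcal H$ and a continuous map $\eta$, with $\eta(x,y)=-\eta(y,x)$, such that*
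$$\begin{gathered}\|Cx-Cy\|\le\|x-y\|^\kappa,\qquad\|\eta(x,y)\|=\|x-y\|,\\ \langle Cx-Cy,\eta(x,y)\rangle=0,\qquad\langle x-y,\eta(x,y)\rangle\ge\chi^{-1}\|x-y\|^2,\end{gathered}\tag{7}$$
*and the range of $I+C$ is closed and nowhere dense. Consequently the data*
$$H_1=H_2=f=g=I,\quad M=N=0,\quad F(a,b)=a+Ca-z,\quad G(a,b)=b$$
*satisfy (A1) and (A2) with this $\chi$ and have modulus $r+r^\kappa$, but (6) has no solution for an open dense set of $z$.*

*Moreover, for every $\chi>\sqrt2$ the same conclusions hold with some $\kappa\in(0,1)$.*

*Proof.* **Step 1: construction.** Identify $\mathcal H$ with $L^2((0,1);\ell^2)$. For $t\in[0,1]$, let $P_t$ be multiplication by the indicator of $(0,t)$. Put $Q_t=I-P_t$ and $a_x(t)=\|Q_tx\|^2$.

On $\mathcal H\times(0,\infty)$ consider the kernel
$$\kappa\big(\|v-v'\|^2+a+a'\big)^{\kappa-1}=\frac{\kappa}{\Gamma(1-\kappa)}\int_0^\infty e^{-\theta\|v-v'\|^2}e^{-\theta a}e^{-\theta a'}\theta^{-\kappa}\,d\theta.$$
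It is continuous. It is positive definite because Gaussian kernels on a Hilbert space are positive definite [9]. Hence it equals $\langle\Theta(v,a),\Theta(v',a')\rangle$ for a continuous map $\Theta$ into a separable Hilbert space $K$.

Fix a linear isometry $V:\ell^2\otimes K\to\ell^2$ and define the measurable function
$$(Cx)(t)=V\big(x(t)\otimes\Theta(P_tx,a_x(t))\big)\quad\text{if }a_x(t)>0,$$
with $(Cx)(t)=0$ otherwise. Note that $x=0$ almost everywhere on $\{a_x=0\}$.

**Step 2: an identity.** Put
$$D(t)=\|P_t(x-y)\|^2+a_x(t)+a_y(t).$$
Then $D'(t)=-2\langle x(t),y(t)\rangle$ almost everywhere, and $D(1)=\|x-y\|^2$. Almost everywhere on $\{D>0\}$,
$$2\langle(Cx)(t),(Cy)(t)\rangle=2\kappa D(t)^{\kappa-1}\langle x(t),y(t)\rangle=-(D^\kappa)'(t).$$
For $x=y$, integration up to the first zero of $D=2a_x$ gives $\|Q_tCx\|^2=\frac12(2a_x(t))^\kappa$. In particular $Cx\in\mathcal H$. For $x\ne y$, we have $D\ge\frac12\|x-y\|^2>0$, and we may integrate over $(t,1)$. Expanding the square gives
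$$\|Q_t(Cx-Cy)\|^2=\tfrac12(2a_x(t))^\kappa+\tfrac12(2a_y(t))^\kappa-D(t)^\kappa+\|x-y\|^{2\kappa}.\tag{8}$$
At $t=0$ we have $D=a_x+a_y$. Concavity therefore gives $\|Cx-Cy\|\le\|x-y\|^\kappa$.

**Step 3: comparison of tails.** Let $r=\|x-y\|>0$ and $0<m\le\frac12$. The continuous function $a_x+a_y$ decreases from at least $r^2/2$ to $0$. Choose $t$ with $a_x(t)+a_y(t)=mr^2$, and put
$$c=\frac{\|Q_t(x-y)\|^2}{r^2}\le2m,\qquad T=\frac{\|Q_t(Cx-Cy)\|^2}{r^{2\kappa}}.$$
Then $D(t)=(1+m-c)r^2$ and $(1+m-c)^\kappa\le1+\kappa(m-c)$. Also $\frac12(2a)^\kappa\ge a(2m)^{\kappa-1}$ for $0\le a\le m$. Thus (8) gives
$$T\ge m(2m)^{\kappa-1}+\kappa(c-m)\ge c+(1-\kappa)\Big(m\log\frac1{2m}+m-c\Big).$$
Take $m=1/50$. Since $c\le1/25$ and $\log25>3.2$, we get $T\ge c+1.1(1-\kappa)/25$. Concavity of the square root now gives
$$\sqrt T-\sqrt c\ge\frac{\sqrt{1+1.1(1-\kappa)}-1}{5}\ge\frac{\sqrt{2.1}-1}{5}(1-\kappa)\ge\frac{1-\kappa}{12}.$$
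Therefore
$$\sqrt T-\sqrt c\ge1/\chi.\tag{9}$$

For the last assertion of the theorem, use instead $\max(2a_x(t),2a_y(t))\ge mr^2$. Then (8) gives $T\ge\frac12m^\kappa-\kappa m$, while $c\le2m$. Given $\chi>\sqrt2$, choosing first $m$ and then $\kappa$ small yields (9) for all pairs $x\ne y$. The remaining steps apply to both cases.

**Step 4: the map $\eta$.** By (9),
$$\|Cx-Cy\|\ge r^\kappa/\chi.\tag{10}$$
Let $p,q$ be the unit vectors in the directions of $x-y$ and $Cx-Cy$, and put $n=p-\langle p,q\rangle q$. Step 2 gives $\|Q_tq\|\ge\sqrt T$, so
$$\|n\|=\|q-\langle p,q\rangle p\|\ge\|Q_tq\|-\|Q_tp\|\ge1/\chi.$$
Define $\eta(x,y)=rn/\|n\|$ and $\eta(x,x)=0$. This map is continuous and antisymmetric. Since $n\perp q$ and $\langle p,n\rangle=\|n\|^2$, it satisfies (7). Hence (A1) and (A2) hold with $\sigma=\tau=w_1=w_2=1$ and $\gamma=\mu=1/\chi$.

**Step 5: the range.** Let $B=I+C$. By (7), $\|x-y\|\le\chi\|Bx-By\|$. As $B$ is continuous, its range is closed. By (10),
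$$\|x-y\|^\kappa\le\chi\|Cx-Cy\|\le\chi(1+\chi)\|Bx-By\|.$$
So $B^{-1}$ is Hölder continuous of order $1/\kappa>1$ on the range. Subdivision shows that it is constant on every segment contained in the range. Since $B^{-1}$ is injective, the range contains no nondegenerate segment, and its interior is empty. □

**Corollary 3.1.** *Let $\mathcal H$ be separable and infinite-dimensional, and let $\varphi:(0,1]\to(0,\infty)$ be nondecreasing. The following are equivalent.*

(i) *Problem (6) is solvable whenever (A1) and (A2) hold and $F,G$ have a modulus that is $O(\varphi(r))$ as $r\to0$.*

(ii) *$\liminf_{r\to0}\varphi(r)/r^\kappa=0$ for every $\kappa\in(0,1)$.*

*Proof.* Condition (ii) implies (A3) for every $\chi$, so Theorem 3.1 gives (i). If (ii) fails for some $\kappa$, then $r+r^\kappa=O(\varphi(r))$, and Theorem 3.2 contradicts (i). □

For example, $r\log(e/r)$ and $r\exp\sqrt{\log(e/r)}$ satisfy (ii).

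**Remark 3.2.** In the same space, let $\kappa_c(\chi)$ be the infimum of the orders $\kappa\in(0,1]$ for which (A1), (A2) with a given $\chi$ and a modulus $O(r^\kappa)$ guarantee solvability. The two theorems give
$$\frac{2}{\chi+1}\le1-\kappa_c(\chi)\le\frac{12}{\chi},$$
and $\kappa_c(\chi)>0$ for $\chi>\sqrt2$. We do not determine $\kappa_c(\chi)$ exactly for $\chi>1$, nor whether uniform continuity suffices when $1<\chi\le\sqrt2$.

## 4. A Nested Ishikawa Type Perturbed Algorithm and Its Convergence

The scheme of [1] with fixed kernels can fail under (A1)–(A3), even for linear data. Take $\mathcal H=\mathbb C$ as a real space, $M=N=0$, and let $f$, $g$ and all kernels be the identity. Let $F(a,b)=qa$ and $G(a,b)=qb$ with $q=e^{3\pi i/4}$, and let $\eta(u,v)=e^{3\pi i/8}(u-v)$. An exact step of that scheme multiplies $a_n$ by
$$1-\alpha_n(1+\beta_n)\rho q+\alpha_n\beta_n\rho^2q^2,$$
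whose real part is at least $1$.

Theorem 4.1 of [1] uses instead kernels with $\gamma_i^{(n)}\to\infty$ whose resolvents converge at one specified point. By Lemma 2.1, these resolvents then converge everywhere to the constants $f(a^*)$ and $g(b^*)$, where $(a^*,b^*)$ is the unknown solution. We avoid this assumption by replacing the single resolvent step with nested Mann iterations that follow the proof of Theorem 3.1. Nested iterations along a parameter were used for Lipschitz monotone equations by Gaponenko [11].

Fix $r>0$ and $0<\varepsilon\le1/(8\chi)$. Put $s_j=(1-\varepsilon)^js_0$ for $j\le J$, where $J$ is the first index with $s_J\le s_*$, and put $s_{J+1}=0$. Let $L_j=1+\nu\varepsilon+4\chi^2\varepsilon^2$ for $j<J$, and $L_J=3/2$. Set
$$h=\varepsilon^2,\qquad\delta_0=8\omega(r),\qquad\delta_{j+1}=(1+5h)L_j\delta_j,\qquad e_0=h\delta_0/10.$$
With $u(v)=(s_0\hat H+\hat M)^{-1}v$, define
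$$W_j(v)=v+Au(v)-(s_0-s_j)\hat Hu(v)\in(A+\hat M+s_j\hat H)u(v).$$
Below, $\widetilde W_j(v)$ denotes any computed value within $e_0$ of $W_j(v)$. This allows inexact evaluation of the resolvents, of $F,G,H_i$ and of $\Phi^{-1}$.

**Procedure $S_j(z,v)$**, for $0\le j\le J+1$. If $j\ge1$, first set $y=\widetilde W_{j-1}(v)$. Then repeat the following steps.

1. Compute $\tilde d=\widetilde W_j(v)-z$. If $\|\tilde d\|\le\delta_j-e_0$, return $v$.
2. If $j=0$, replace $v$ by $v-\tilde d$. If $j\ge1$, replace $y$ by $y-h\tilde d$ and then $v$ by $S_{j-1}(y,v)$.

Define
$$T(x)=\Phi^{-1}u\big(S_{J+1}(0,\ s_0\hat H\Phi x-A\Phi x)\big).$$
After the initial evaluation, a new resolvent value is needed only when $v$ is updated at level $0$.

**Algorithm 4.1.** Assume (A1)–(A3). Choose $r_n\to0$ with $\omega(r_n)/r_n^{\kappa_*}\to0$, and put $\varepsilon_n=1/(9\chi^2\log\Xi(r_n))$. Let $H_1^{(n)},H_2^{(n)},M^{(n)},N^{(n)}$ satisfy (A1) with the same $\eta$ and the same constants. Let $T_n$ be the procedure $T$ for these operators and the parameters $r_n,\varepsilon_n$. Given $x_0\in X$ and $\alpha_n,\beta_n\in[0,1]$, set
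$$\begin{aligned}y_n&=(1-\beta_n)x_n+\beta_n\big(T_n(x_n)+q_n\big),\\x_{n+1}&=(1-\alpha_n)x_n+\alpha_n\big(T_n(y_n)+p_n\big),\end{aligned}$$
where $p_n,q_n\in X$ are further errors.

**Lemma 4.1.** *Assume (A1)–(A3). The procedure $S_j(z,v)$ terminates and returns $v'$ with $\|W_j(v')-z\|\le\delta_j$. It makes at most*
$$2(18/h^2)^j\,\|W_j(v)-z\|^2/\delta_0^2\tag{11}$$
*updates at level $0$. If $x^*$ solves (6), then for every $x\in X$*
$$\|T(x)-x^*\|\le\frac{32\sigma}{\mu\zeta}\,\omega(r)\,\Xi(r)^{\nu+9\chi^2\varepsilon}.\tag{12}$$

*Proof.* The stopping test guarantees the stated accuracy. Write $d=W_j(v)-z$ for the current exact residual and $d_0$ for the first one. At each pass that does not stop, $\|d\|>\delta_j-2e_0$. Note that $h\le1/64$. We prove termination and (11) by induction on $j$.

Let $j=0$. At a pass that does not stop, $\|d\|>0.99\,\delta_0$. By Lemma 2.2, the next residual has norm at most
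$$e_0+\omega(r)+\tfrac14(\|d\|+e_0)\le\tfrac12\|d\|.$$
The sum of $\|d\|^2$ over these passes is therefore at most $\frac43\|d_0\|^2$, which gives (11).

Let $j\ge1$, and write $\delta=\delta_{j-1}$ and $L=L_{j-1}\le3/2$. Lemma 2.3 provides $\Psi$ with $W_j=\Psi\circ W_{j-1}$. Put $y^*=\Psi^{-1}z$. At the start of each pass, $\|W_{j-1}(v)-y\|\le\delta$, by the initialization or by the induction hypothesis.

If the pass does not stop, then $\|d\|\ge(1+4h)L\delta$ and $e_0\le h\|d\|/10$. From (2) we get $\|y-y^*\|\le\delta+2\|d\|\le3\|d\|$ and
$$\langle\tilde d,y-y^*\rangle\ge\frac{\|d\|^2}{L}-\delta\|d\|-3e_0\|d\|\ge\Big(\frac{4h}{L(1+4h)}-0.3h\Big)\|d\|^2\ge1.7h\|d\|^2.$$
Since $\|\tilde d\|\le1.1\|d\|$, it follows that
$$\|y-h\tilde d-y^*\|^2\le\|y-y^*\|^2-2h^2\|d\|^2.$$
Summing over the passes that do not stop gives $\sum\|d\|^2\le9\|d_0\|^2/(2h^2)$. Each term is at least $\delta^2$, so the loop terminates. Each call of $S_{j-1}$ starts with a residual of norm at most $\delta+h\|\tilde d\|\le2\|d\|$. Adding the inductive bounds for these calls gives (11).

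Finally, put $\nu'=\nu+9\chi^2\varepsilon$. For $j<J$ we have $\delta_{j+1}\le e^{\varepsilon\nu'}\delta_j$. Moreover $(J-1)\varepsilon\le\log\Xi(r)$, $e^{\varepsilon\nu'}\le2$ and $\delta_{J+1}\le2\delta_J$. Thus
$$\delta_{J+1}\le32\,\omega(r)\,\Xi(r)^{\nu'}.$$
Lemma 2.1 for $A+\hat M$ and the Lipschitz continuity of $\Phi^{-1}$ now give (12). □

**Theorem 4.1.** *Assume (A1)–(A3). Let $x^*$ be the solution of (6) and $u^*=\Phi x^*$. In Algorithm 4.1, suppose that $\sum\alpha_n=\infty$ and $p_n\to0$. Fix $\rho>0$ and put*
$$u_n'=(\hat H^{(n)}+\rho\hat M^{(n)})^{-1}(\hat H^{(n)}u^*-\rho Au^*).$$

(i) *If $u_n'\to u^*$, then $x_n\to x^*$ strongly. This condition holds automatically when $M^{(n)}=M$ and $N^{(n)}=N$, even if the kernels do not converge.*

(ii) *If $\inf\alpha_n>0$, the condition $u_n'\to u^*$ is also necessary for $x_n\to x^*$.*

(iii) *Suppose that $\omega(r)=C_0r^\kappa$ for $r\le1$, where $\kappa_*<\kappa\le1$. For fixed data and fixed $x$, the parameters of $T$ can be chosen so that $\|T(x)-x^*\|\le t$ after $O(t^{-k})$ resolvent evaluations as $t\to0$. The exponent $k$ depends only on $\chi$ and $\kappa$.*

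*Proof.* By Theorem 3.1, $A+\hat M^{(n)}$ has a unique zero $u_n^*$. We have $\Xi(r_n)^{9\chi^2\varepsilon_n}=e$. Hence (12) and (1) give
$$\|T_n(y_n)-\Phi^{-1}u_n^*\|\to0.\tag{13}$$

We claim that $u_n'\to u^*$ if and only if $u_n^*\to u^*$. By definition,
$$\rho^{-1}(\hat H^{(n)}u^*-\hat H^{(n)}u_n')+Au_n'-Au^*\in(A+\hat M^{(n)})u_n'.$$
If $u_n'\to u^*$, the left side tends to zero, so $\|u_n'-u_n^*\|\to0$ by Lemma 2.1. Conversely,
$$u_n^*=(\hat H^{(n)}+\rho\hat M^{(n)})^{-1}(\hat H^{(n)}u_n^*-\rho Au_n^*),$$
and therefore
$$\|u_n'-u_n^*\|\le\frac\sigma\gamma\big(\tau\|u^*-u_n^*\|+\rho\|Au^*-Au_n^*\|\big).$$
This proves the claim.

(i) By the claim and (13), $T_n(y_n)\to x^*$. Consequently
$$\|x_{n+1}-x^*\|\le(1-\alpha_n)\|x_n-x^*\|+\alpha_nt_n,\qquad t_n\to0.$$
Since $\sum\alpha_n=\infty$, this recursion forces $\|x_n-x^*\|\to0$ (see [1, Lemma 4.1]). If $\hat M^{(n)}=\hat M$, then $-Au^*\in\hat M^{(n)}u^*$, so $u_n'=u^*$.

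(ii) If $x_n\to x^*$, then
$$T_n(y_n)=x_n+\alpha_n^{-1}(x_{n+1}-x_n)-p_n\to x^*.$$
By (13), $u_n^*\to u^*$, and the claim applies.

(iii) The inequality $\kappa>\kappa_*$ means that $\kappa>(1-\kappa)\nu$. Fix $\varepsilon\le1/(8\chi)$, depending only on $\chi$ and $\kappa$, such that
$$c:=\kappa-(1-\kappa)(\nu+9\chi^2\varepsilon)>0.$$
By (12), the error is $O(r^c)$. Also $J\le\varepsilon^{-1}\log(1/r)+O(1)$.

Let $v$ be the initial argument in $T(x)$, and put $v^*=s_0\hat Hu^*-Au^*$. Then $u(v^*)=u^*$ and $W_{J+1}(v^*)=0$. Since $s_0\ge s_*$, we have $\|v-v^*\|=O(s_0)$. Lemma 2.1 gives $\|u(v)-u^*\|=O(1)$, and hence $\|W_{J+1}(v)\|=O(s_0)$.

As $s_0/\delta_0=\sigma/(2\gamma r)$, the bound (11) with $j=J+1$ is $O(r^{-k_0})$, where $k_0=2+\varepsilon^{-1}\log(18/h^2)$. Taking $r$ to be a small multiple of $t^{1/c}$ proves the assertion with $k=k_0/c$. □
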